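# Optimal measurement error adjustment in latent structure networks on known and unknown manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on the latent positions of a network is an errors-in-variables problem, and the errors grow as the network becomes sparse. We study a random dot product graph with $n$ nodes and expected degrees of order $\Delta\ge n^{\nu}$, whose latent positions lie on a $k$-dimensional $C^m$ manifold. Responses at $s$ nodes are linear in the isometric coordinates of the manifold. For an unknown manifold we construct a measurement error adjusted estimator of the slope with error of order $s^{-1/2}+(\Delta\log n)^{-m/2}$. Given enough unlabeled nodes, an estimator can match least squares on the true regressors if and only if $\Delta\log n\gg s^{1/m}$. Revealing the manifold does not improve the minimax exponent. Revealing both the manifold and the orientation of the latent space replaces $m$ by $m+1$, and this is also optimal.

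**Keywords:** network inference, random dot product graph, manifold learning, measurement error, minimax rate

## 1 Introduction

In a random dot product graph [2], each node has an unobserved vector, and edge probabilities are proportional to the inner products of these vectors. In a latent structure model [3], the vectors lie on a low dimensional manifold. Acharyya, Agterberg, Trosset, Park and Priebe [1] attached responses to some nodes of such a graph and assumed them to be linear in arclength along an unknown curve. For a fixed number of responses, they proved that predictions from a learned curve converge to predictions from the true regressors. They also showed by simulation that adjusting for the error in the estimated regressors helps when the curve is known. They left two problems open: to make this adjustment on an unknown manifold, and to treat manifolds of dimension $k>1$.

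The adjustment matters most in sparse graphs. With degrees of order $\Delta$, an estimated latent position has variance of order $1/\Delta$. The usual attenuation calculation [4] gives the slope a bias of that order, which exceeds the standard error from $s$ responses once $\Delta\ll s^{1/2}$. An unknown manifold adds a second difficulty. The slope is measured per unit of geodesic length, and this length must be learned from the same noisy positions.

Earlier work treats these difficulties separately. Consistency of manifold learning from spectral embeddings is established in [5, 6] and, for general decision problems, in [7]. Optimal rates for geodesic distances from noiseless points are found in [8, 9]. Bias corrections for regression on centralities, latent positions and subgraph counts are developed in [10, 11, 12], where no manifold has to be learned. Outside networks, Butucea and Taupin [13] give upper bounds for parametric nonlinear regression with errors in variables. Chen, Gu and Kwon [14] give a lower bound for the population regression coefficient on a non-analytic transform of a latent variable.

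In this paper we solve both problems of [1] for manifolds isometric to a convex set, and we determine how much any adjustment can achieve. We compare four experiments. The $C^m$ manifold may be known or unknown, and the orientation of the latent space may or may not be fixed by *landmarks*, which are extra nodes with known positions. Landmarks take the place of the oracle rotation assumed in the known manifold case of [1]. The minimax rate for the slope is

$$s^{-1/2}+\Delta^{-p/2+o(1)},$$

where $p$ is as follows.

| | without landmarks | with landmarks |
|---|---|---|
| unknown manifold | $p=m$ | $p=m$ |
| known manifold | $p=m$ | $p=m+1$ |

Thus neither the manifold nor the orientation improves the exponent alone, and together they are worth exactly one derivative. In three of the four experiments we also find the exact condition for matching least squares on the true regressors, which is $\Delta\log n\gg s^{1/p}$.

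As an illustration, take a $C^3$ curve with half of the nodes labeled. The attenuation calculation asks for $\Delta\gg n^{1/2}$. For an unknown curve, the necessary and sufficient condition is $\Delta\gg n^{1/3}/\log n$. For a known curve with landmarks it is $\Delta\gg n^{1/4}/\log n$.

Our estimator adapts deconvoluting kernels [15] to graphs. Such kernels are used for regression in [13] and for manifolds in [16]. The lower bounds use oscillating manifolds, as in [8, 16], and moment matching, as in [17]. The new feature is that the two hypotheses can share one manifold and both satisfy the linear model exactly.

Section 2 collects background, Section 3 describes the model and the estimators, and Section 4 states the results. Section 5 discusses what remains open. The proofs are in Section 6.

## 2 Background notations, definitions and results

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $B(x,r)$ for a closed ball, and $\mathcal O(d)$ for the orthogonal group. The norm $\|f\|_{C^r}$ is the largest supremum of the Euclidean norms of $f,Df,\dots,D^rf$. The *spectrum* of a function is the support of its Fourier transform. Positive constants $c,C$ depend only on the fixed quantities of the model and the method, and may change from line to line. Statements involving $O_P$, $o_P$ or convergence in law hold along every sequence of admissible parameters.

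### 2.2 Preliminaries on random dot product graphs

**Definition 1 (Random dot product graph).** Given latent positions $x_1,\dots,x_n\in\mathbb R^d$ and $\rho\in(0,1]$, the adjacency matrix $A$ is symmetric with zero diagonal, and the $A_{ij}\sim\mathrm{Bernoulli}(\rho x_i^Tx_j)$ are independent for $i<j$. We put $\Delta=n\rho$.

We treat $\rho$ as known, which fixes the unit of length in the latent space.

We use three standard inequalities. Let $A'$ be an $n\times n$ matrix of independent Bernoulli entries with means at most $\rho$, where $n\rho\ge\log n$. The matrix Bernstein inequality [18] gives $\|A'-\mathbb EA'\|=O_P(\sqrt{n\rho\log n})$. If $\mathbb EA'$ has rank $d$, Wedin's theorem [19] bounds the distance between the matrices $\hat V,V$ of the $d$ leading left singular vectors of $A'$ and $\mathbb EA'$:

$$\min_{W\in\mathcal O(d)}\|\hat V-VW\|_F\le C\|A'-\mathbb EA'\|/\sigma_d(\mathbb EA').$$

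For the mean of $n$ independent copies of $Y$ and $r\ge2$, Rosenthal's inequality [20] gives

$$\mathbb E|\bar Y-\mathbb EY|^r\le C_r\{(\mathbb EY^2/n)^{r/2}+n^{1-r}\mathbb E|Y|^r\}.$$

### 2.3 Smoothing and rigidity

Fix a real radial Schwartz function $\phi$ on $\mathbb R^d$ whose Fourier transform $\hat\phi$ equals one on $B(0,1)$ and vanishes outside $B(0,2)$. Put $\phi_h=h^{-d}\phi(\cdot/h)$. Convolution with $\phi_h$ reproduces polynomials, and also Schwartz functions with spectrum in $B(0,1/h)$. By Taylor's theorem,

$$\|\phi_h*f-f\|_\infty\le C_rh^r\|f\|_{C^r}.\tag{1}$$

**Theorem 1 (John [21]).** *Let $\Omega_0\subset\mathbb R^k$ be open and convex, contain a ball of radius $r_1$, and have diameter at most $r_2$. There are $\varepsilon_0,C>0$, depending only on $k,r_1,r_2$, with the following property. If $G:\Omega_0\to\mathbb R^k$ is $C^1$ and all singular values of $DG$ lie in $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon\le\varepsilon_0$, then $\sup_t\|G(t)-Ut-t_*\|\le C\varepsilon$ for some $U\in\mathcal O(k)$ and $t_*\in\mathbb R^k$.*

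## 3 Model and Methodology

Fix integers $d>k\ge1$ and $m\ge2$, and a constant $K$.

**Definition 2 (Latent structures).** The class $\mathcal C$ consists of the triples $(\Omega,\psi,g)$ with the following properties.

1. The set $\Omega\subset B(0,K)\subset\mathbb R^k$ is compact and convex and contains a ball of radius $1/K$. The probability density $g$ on $\Omega$ satisfies $1/K\le g\le K$.
2. The map $\psi:\mathbb R^k\to\mathbb R^d$ has $\|\psi\|_{C^m}\le K$. On $\Omega$ it satisfies $D\psi^TD\psi=I_k$ and $\|\psi(t)-\psi(t')\|\ge\|t-t'\|/K$.
3. For $t,t'\in\Omega$ we have $1/K\le\psi(t)^T\psi(t')\le1-1/K$. Also, $\int\psi\psi^Tg\succeq I_d/K$.

For $k=1$ these are arclength parameterized curves. Let $t_1,\dots,t_n$ be independent with density $g$, put $x_i=\psi(t_i)$, and call the law $\mu$ of $x_i$ the *latent law*. We observe the graph of Definition 1 and the responses

$$y_i=\alpha+\beta^Tt_i+\epsilon_i,\qquad i=1,\dots,s.$$

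Here $|\alpha|,\|\beta\|\le K$. The errors $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ are independent of each other, of the $t_i$ and of the graph, and $\sigma_\epsilon>0$ is fixed.

Isometric coordinates are determined up to a rigid motion. The invariant effect size is therefore $\|\beta\|$, the largest change in mean response per unit of geodesic length. Our benchmark is the least squares slope $\hat\beta_{true}$ computed from $(t_i,y_i)_{i\le s}$.

The manifold is *known* if $(\Omega,\psi)$ is given. The density $g$ is never given. In an experiment *with landmarks*, we also observe the edges from the $n$ nodes to $n$ further nodes with known deterministic positions $x_{n+1},\dots,x_{2n}$. These positions satisfy $\|x_j\|\le1$, $1/K\le x_j^T\psi\le1-1/K$ on $\Omega$, and $n^{-1}\sum_{j>n}x_jx_j^T\succeq I_d/K$.

Throughout, for fixed $\nu,\kappa\in(0,1]$, we assume

$$\Delta\ge n^\nu,\qquad s\to\infty,\qquad s\le\min\{n/2,\,n^\kappa\},\qquad \kappa<\frac{2m}{2m+k-2}.\tag{2}$$

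For curves one may take $\kappa=1$. For $k\ge2$, most nodes must be unlabeled. The bandwidth is

$$h=\max\{H(\Delta\log n)^{-1/2},\,n^{-\lambda}\},\qquad \frac{\kappa}{2m}<\lambda<\min\Big\{\frac1{2m+k-2},\frac{1+\nu}{2m}\Big\},\tag{3}$$

where $\lambda$ is fixed and $H$ is a sufficiently large constant.

### 3.1 Slope estimation on known manifold

The estimator has two ingredients. The first is a coordinate function with bounded spectrum. Let $\gamma:\mathbb R^d\to\mathbb R^k$ be the $C^m$ extension of $(\psi|_\Omega)^{-1}$ given by Lemma 1 below. Let $\iota$ be a fixed smooth, compactly supported function equal to one on $B(0,2)$. Define

$$R(x)=\iota(x)\{x-\psi(\gamma(x))\},\qquad \Pi(x)=\iota(x)D\psi(\gamma(x))^T,$$

$$\tau=\phi_{8h}*\gamma+(\phi_{8h}*\Pi)(\phi_{8h}*R).\tag{4}$$

The product term removes the leading smoothing error along the manifold.

The second ingredient is a deconvoluting kernel for a row of $A$. Given a set $S$ of nodes with weights $w_j\in\mathbb R^d$, define, for $i\notin S$,

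$$L_i=\prod_{j\in S}\big(1-A_{ij}\,w_j^T\nabla\big)\,\phi_h,\qquad M=\rho\sum_{j\in S}w_jx_j^T.\tag{5}$$

In the Fourier domain, the product is the classical unbiased estimator of an exponential of Poisson means. We will show that $L_i$ is nearly unbiased for $\phi_h(\cdot-Mx_i)$.

**Algorithm 1.** ADJ$(A,S,\{w_j\},\Omega,\psi,\{y_i\})$

1. Form $\tau$ by (4), and $L_1,\dots,L_s$ by (5).
2. Compute $T_i=\int\tau L_i$ and $Q_i=\int\tau\tau^TL_i$, and their averages $\bar T,\bar Q$.
3. Put $\hat\Sigma=\bar Q-\bar T\bar T^T$.
4. Return $\hat\beta_{adj}=\hat\Sigma^{-1}s^{-1}\sum_{i\le s}(T_i-\bar T)y_i$.

This has the form of the adjusted estimator in [1, 4], with $T_iT_i^T-Q_i$ estimating the measurement error covariance. With landmarks, we let $S$ be the set of landmarks and take $w_j=(\rho\sum_{l\in S}x_lx_l^T)^{-1}x_j$, so that $M=I_d$.

### 3.2 Slope estimation on unknown manifold

Here the unlabeled nodes supply both the weights and the manifold.

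**Algorithm 2.** LEARN-ADJ$(A,\{y_i\})$

1. Take disjoint sets $S_0,S_1,S_2$ of $n_1=\lfloor n/6\rfloor$ unlabeled nodes each.
2. Let $\hat V$ hold the $d$ leading left singular vectors of the block $A_{S_1S_0}$. For $j\in S_1$, let $v_j$ be the projection of row $j$ of $\sqrt{n_1}\hat V$ onto $B(0,\sqrt{2K})$.
3. Put $\hat G=(\rho n_1^2)^{-1}\sum_{j,l\in S_1}A_{jl}v_jv_l^T$ and $w_j=(\rho n_1)^{-1}\hat G^{-1/2}v_j$.
4. Using (5) with $S=S_1$, compute $\bar L=n_1^{-1}\sum_{i\in S_2}L_i$.
5. Choose $(\hat\Omega,\hat\psi,\hat g)\in\mathcal C$ whose latent law $\hat\mu$ minimizes $\|\phi_h*\hat\mu-\bar L\|_\infty$ to within $h^{k-d+m-1}$.
6. Return ADJ$(A,S_1,\{w_j\},\hat\Omega,\hat\psi,\{y_i\})$.

The choice in step 5 can be made measurably, from a countable subclass that is dense for this distance. The algorithms return zero if $\hat G$ or $\hat\Sigma$ is not positive definite.

## 4 Main results

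### 4.1 The case of known manifold

**Theorem 2.** *For a known manifold with landmarks, Algorithm 1 satisfies*

$$\hat\beta_{adj}=\hat\beta_{true}+O_P\big((\Delta\log n)^{-(m+1)/2}\big)+o_P(s^{-1/2}).$$

The exponent $m+1$ has a geometric explanation. Oscillations of wavelength $h$ have amplitude at most of order $h^m$. An isometric map has no tangential acceleration, so these oscillations move points by $h^m$ across the manifold but only by $h^{m+1}$ along it.

### 4.2 The case of unknown manifold

**Theorem 3.** *For an unknown manifold without landmarks, Algorithm 2 satisfies*

$$\hat\beta_{adj}=U\hat\beta_{true}+O_P\big((\Delta\log n)^{-m/2}\big)+o_P(s^{-1/2}),$$

*where $U\in\mathcal O(k)$ is a random matrix that aligns the true coordinates with the learned ones.*

The main step is a stability lemma. If two smoothed latent laws are close, then the manifolds are within $Ch^m$ of each other away from their boundaries. Theorem 1 then forces their isometric coordinates to agree to the same order.

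### 4.3 Optimality

Let $p=m+1$ for a known manifold with landmarks, and $p=m$ in the other three experiments. Assume from now on that $K\ge K_0(k,d,m)$, a sufficiently large constant.

Call a sequence $\delta_n\ge0$ *undetectable* in an experiment if there are two sequences of parameters, with $\|\beta\|=1$ and $\|\beta\|=1+\delta_n$, under which the laws of the observations have total variation distance tending to zero. The two must share the manifold if it is known, and the landmarks if there are any.

**Theorem 4.**

*(A) In all four experiments and for every $\varepsilon>0$, any sequence $\delta_n\le\Delta^{-p/2}n^{-\varepsilon}$ is undetectable.*

*(B) Suppose that the manifold is unknown or that landmarks are present. There is $c>0$ such that any sequence*

$$\delta_n\le c\min\{(\Delta\log n)^{-p/2},\ s^{-1/2}\Delta^{1/5}\}$$

*is undetectable.*

The proof adds fine oscillations to a curve. By favoring some phases of the oscillation, the unknown density can imitate a small displacement of the positions and the mean responses. We choose a curve along which an infinitesimal rotation has tangential component equal to the arclength. On this curve, a change of slope can be disguised as a rotation of the latent space, which the graph does not record.

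Call a rate $r_n$ *attainable* if some estimator of $\|\beta\|$ has error $O_P(r_n)$.

**Corollary 1.** *In each experiment, $s^{-1/2}+(\Delta\log n)^{-p/2}$ is attainable. For every $\varepsilon>0$, every attainable rate is at least of order $s^{-1/2}+\Delta^{-p/2}n^{-\varepsilon}$. In the experiments of Theorem 4(B), the upper bound is optimal up to a constant whenever $s\le\Delta^{p+2/5}$.*

**Corollary 2.** *In the experiments of Theorem 4(B), an estimator $\hat b$ with $\hat b-\|\hat\beta_{true}\|=o_P(s^{-1/2})$ exists if and only if*

$$\Delta\log n\,/\,s^{1/p}\to\infty.$$

*In that case $\sigma_\epsilon^{-1}\sqrt s\,\hat\Sigma^{1/2}(\hat\beta_{adj}-U\beta)$ converges in law to $N(0,I_k)$, with $U=I_k$ in the setting of Theorem 2. The rate $s^{-1/2}$ is attainable if and only if the displayed ratio is bounded away from zero.*

**Remark 1.** These are minimax statements, and the least favorable manifold depends on $n$. A particular known manifold may allow a faster rate.

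## 5 Conclusion

Measurement error can be adjusted on an unknown manifold of any dimension in the class $\mathcal C$, and smoothness determines how much is gained. For an unknown $C^2$ manifold, the required degree falls below $s^{1/2}$ only by a logarithm. For smoother manifolds the gain is polynomial.

Several questions remain. Our bounds differ by a factor $n^{o(1)}$ far below the threshold, and also for a known manifold without landmarks. Step 5 of Algorithm 2 is a nonconvex minimization, and we do not show that it can be done in polynomial time. Finally, assumption (2) excludes degrees of order $n^{o(1)}$ and, for $k\ge2$, a positive fraction of labeled nodes.

## 6 Appendix

Throughout, $n$ is large and hence $h$ is small. Definition 2 has two consequences that we use repeatedly. First, for $t\in\Omega$ and $r\le1$, the set $\Omega\cap B(t,r)$ contains a ball of radius $cr$. Second, $\mu(B(z,r))\le Cr^k$ for all $z$ and $r$, so that

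$$\int(1+\|x-z\|/h)^{-k-1}\,d\mu(x)\le Ch^k.\tag{6}$$

### 6.1 Known manifold

**Lemma 1.** *For $(\Omega,\psi,g)\in\mathcal C$ there is a compactly supported $\gamma$, depending only on $(\Omega,\psi)$, with $\|\gamma\|_{C^m}\le C$ and $\gamma(\psi(t))=t$ on $\Omega$. The function $\tau$ in (4) satisfies:*

*(a) $\|\tau\|_{C^1}\le C$, and both $\tau$ and $\tau\tau^T$ have spectrum in $B(0,1/h)$;*

*(b) $\|\tau(x)-\gamma(x)\|\le C(\|R(x)\|+h^m)$ for all $x$;*

*(c) $\int\|\tau(\psi(t))-t\|\,g(t)\,dt\le Ch^{m+1}$.*

**Proof.** For $t_0\in\Omega$, the map

$$t\mapsto D\psi(t_0)^T(\psi(t)-\psi(t_0))\tag{7}$$

has derivative $I_k$ at $t_0$. It is therefore a chart on $B(t_0,c)$, and its inverse $\Lambda$ has bounded $C^m$ norm. By the lower bound on chords in Definition 2, the map $x\mapsto\Lambda(D\psi(t_0)^T(x-\psi(t_0)))$ inverts $\psi|_\Omega$ on $\psi(\Omega)\cap B(\psi(t_0),c)$. Gluing boundedly many such maps by a partition of unity gives $\gamma$.

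Now $\|R\|_{C^m}+\|\Pi\|_{C^1}\le C$, and each convolution in (4) has spectrum in $B(0,1/(4h))$. This gives (a), and (1) gives (b).

For (c), fix $t\in\Omega$. Put $x=\psi(t)$, $\Pi_0=D\psi(t)^T$ and $r=\mathrm{dist}(t,\partial\Omega)$. By (1), $\phi_{8h}*\Pi(x)=\Pi_0+O(h)$ and $\phi_{8h}*R(x)=O(h^m)$. Hence

$$\tau(x)=\phi_{8h}*f(x)+O(h^{m+1}),\qquad f=\gamma+\Pi_0R,\qquad f(x)=t.$$

On $B(0,2)$, the function $f$ is the sum of a linear map and $\Theta\circ\gamma$, where $\Theta(u)=u-\Pi_0\psi(u)$. Note that $D\Theta(t)=0$.

On $\Omega$, the array $\partial_l\psi^T\partial_i\partial_j\psi$ is symmetric in $(i,j)$. Differentiating $D\psi^TD\psi=I_k$ shows that it is antisymmetric in $(j,l)$, so it vanishes. Thus

$$\partial_i\partial_j\Theta(u)=(D\psi(u)-D\psi(t))^T\partial_i\partial_j\psi(u),\qquad u\in\Omega.$$

Differentiate this $m-2$ more times. The only term containing $D^m\psi$ keeps the factor $D\psi(u)-D\psi(t)$, and the other terms are Lipschitz. Therefore $\|D^m\Theta(u)-D^m\Theta(t)\|\le C\|u-t\|$ on $\Omega$.

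In the chain rule for $D^m(\Theta\circ\gamma)$, the derivative $D^m\gamma$ appears only multiplied by $D\Theta\circ\gamma$, which is Lipschitz and vanishes at $x$. For $\|z\|\le cr$ we have $\gamma(x+z)\in\Omega$, and consequently $\|D^mf(x+z)-D^mf(x)\|\le C\|z\|$.

So $f(x+z)$ differs from its Taylor polynomial of degree $m$ by at most $C\|z\|^{m+1}$ when $\|z\|\le cr$, and by at most $C\|z\|^m$ for all $z$. Since $\phi_{8h}$ reproduces polynomials and decays rapidly,

$$\|\tau(x)-t\|\le Ch^{m+1}+Ch^m(1+r/h)^{-2}.$$

The points of $\Omega$ within distance $u$ of its boundary have volume at most $Cu$. Integrating over $t$ proves (c). ∎

**Lemma 2.** *Condition on $x_i$ and on $(x_j,w_j)_{j\in S}$. Suppose that $|S|\le n$, that $\|w_j\|\le C/\Delta$, and that the $A_{ij}$, $j\in S$, are independent with means $\pi_j=\rho x_i^Tx_j\le\rho$. Put*

$$\mathcal E_i(z)=h^{-d}(1+\|z-Mx_i\|/h)^{-2d-2}.$$

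*Then $\int L_i=1$. For any fixed $r\ge2$ and $\varepsilon>0$, if $H$ is large enough,*

$$(\mathbb E|L_i(z)|^r)^{1/r}\le Cn^\varepsilon\mathcal E_i(z),\qquad |\mathbb EL_i(z)-\phi_h(z-Mx_i)|\le\frac{C}{nh^2}\,\mathcal E_i(z).$$

**Proof.** Derivatives of $\phi_h$ integrate to zero, so $\int L_i=1$. For $\xi\in\mathbb C^d$, put $\zeta_j=\mathrm i\,\xi^Tw_j/h$ and

$$Z(\xi)=\prod_{j\in S}(1+\zeta_jA_{ij})e^{-\zeta_j\pi_j}.$$

Since $\sum_j\pi_jw_j=Mx_i$, Fourier inversion gives

$$L_i(z)=(2\pi h)^{-d}\int\hat\phi(\xi)Z(\xi)e^{-\mathrm i\xi^T(z-Mx_i)/h}\,d\xi.\tag{8}$$

For complex $\|\xi\|\le3$ we have $|\zeta_j|\le C/(\Delta h)\to0$. Hence

$$\mathbb E|1+\zeta_jA_{ij}|^r\le\exp\{\pi_j(r\,\mathrm{Re}\,\zeta_j+C_r|\zeta_j|^2)\}.$$

The linear terms cancel in $\mathbb E|Z|^r$, so

$$\mathbb E|Z(\xi)|^r\le e^{C_r/(\Delta h^2)}\le n^{C_r/H^2}.$$

Similarly,

$$|\mathbb EZ(\xi)-1|\le C\sum_j|\pi_j\zeta_j|^2\le C/(nh^2),$$

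where $nh^2\to\infty$ because $\lambda<1/3$.

The function $Z$ is entire. By Cauchy's formula, the same bounds hold, up to constants, for derivatives of $Z$ and of $\mathbb EZ-1$ of any fixed order on $\|\xi\|\le2$. Integrating by parts up to $2d+2$ times in (8) proves both claims. ∎

**Lemma 3.** *Suppose that $\tau$ and $(x_j,w_j)_{j\in S}$ are fixed, and that the labeled nodes are independent and satisfy the hypotheses of Lemma 2. Suppose that $\tau$ has property (a) of Lemma 1, and that for some $U\in\mathcal O(k)$ and $t_*\in\mathbb R^k$,*

$$\int\|\tau(M\psi(t))-Ut-t_*\|\,g(t)\,dt\le b_n\to0.$$

*Then $\hat\beta_{adj}=U\hat\beta_{true}+O_P(b_n)+o_P(s^{-1/2})$ and $\hat\Sigma=U\,\mathrm{Cov}(t_1)\,U^T+o_P(1)$.*

**Proof.** Let $f$ be an entry of $\tau$ or of $\tau\tau^T$. Then $f$ is Lipschitz, $\phi_h*f=f$, and

$$\int fL_i-f(Mx_i)=\int\{f(z)-f(Mx_i)\}L_i(z)\,dz.$$

Apply Lemma 2 with $\varepsilon<\min(\nu/2,\lambda)$. Given $t_i$, this variable has $L^2$ norm at most $Cn^\varepsilon h=o(1)$ and mean $O(1/(nh))=o(s^{-1/2})$.

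Put $u_i=Ut_i+t_*$, which is bounded because $\tau$ is. Recall that $y_i$ is independent of $L_i$ given $t_i$. It follows that each of

$$T_i-u_i,\qquad Q_i-u_iu_i^T,\qquad (T_i-u_i)y_i$$

has mean $O(b_n)+o(s^{-1/2})$ and second moment $o(1)$. By Chebyshev's inequality, their averages over $i\le s$ are $O(b_n)+o_P(s^{-1/2})$.

The same bound therefore holds for the difference between $\hat\Sigma$ and the sample covariance of the $u_i$, and between the two sample covariances with $y_i$. Finally, $\mathrm{Cov}(u_i)\succeq cI_k$, and the least squares slope on the $u_i$ is $U\hat\beta_{true}$. ∎

**Proof of Theorem 2.** The landmark weights satisfy $\|w_j\|\le K/\Delta$ and $M=I_d$. By Lemma 1, Lemma 3 applies with $U=I_k$, $t_*=0$ and $b_n=Ch^{m+1}$. The claim follows because (2) and (3) give $n^{-\lambda m}=o(s^{-1/2})$. ∎

### 6.2 Unknown manifold

**Lemma 4.** *Let $(\Omega,\psi,g)$ and $(\tilde\Omega,\tilde\psi,\tilde g)$ in $\mathcal C$ have latent laws satisfying*

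$$\|\phi_h*(\mu-\tilde\mu)\|_\infty\le Ch^{k-d+m-1}.$$

*Build $\gamma$, $R$ and $\tau$ from $(\tilde\Omega,\tilde\psi)$. Then, for some $U\in\mathcal O(k)$ and $t_*\in\mathbb R^k$,*

$$\sup_{t\in\Omega}\|\tau(\psi(t))-Ut-t_*\|\le Ch^m.$$

**Proof.** Every Schwartz function $f$ with spectrum in $B(0,1/h)$ satisfies $f=\phi_h*f$. Hence

$$\Big|\int f\,d(\mu-\tilde\mu)\Big|\le Ch^{k-d+m-1}\|f\|_{L^1}.\tag{9}$$

Fix a Schwartz function $\omega\ge0$ with spectrum in $B(0,1/2)$ and $\omega\ge1$ on $B(0,1)$. For $t_0\in\Omega$, put $z=\psi(t_0)$ and $\omega_z(x)=\omega((x-z)/h)$.

*Step 1: a coarse bound.* We have $\int\omega_z\,d\mu\ge ch^k$, so (9) gives $\int\omega_z\,d\tilde\mu\ge ch^k/2$. By (6) and the decay of $\omega$, the last integral is at most $Ch^k/(1+\mathrm{dist}(z,\tilde\psi(\tilde\Omega))/h)$. Thus $z$ is within $Ch$ of $\tilde\psi(\tilde\Omega)$.

On $\Omega$, define

$$F=\gamma\circ\psi,\qquad E=R\circ\psi=\psi-\tilde\psi\circ F.$$

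Both have bounded $C^m$ norm. Since $\gamma$ is Lipschitz, $F(\Omega)\subset\tilde\Omega+B(0,Ch)$.

*Step 2: the residual $E$ is small.* Put $v(x)=D\psi(t_0)^T(x-z)/h$. Taylor expansion in the chart (7) gives a polynomial $P:\mathbb R^k\to\mathbb R^d$ of degree less than $m$ such that

$$E(t)=P(v(\psi(t)))+O(\|\psi(t)-z\|^m),\qquad P(0)=E(t_0),\qquad DP(0)=h\,DE(t_0).$$

The expansion holds on all of $\Omega$, because outside the chart both functions are bounded and $\|\psi(t)-z\|\ge c$. Let $\|P\|$ be the norm of the coefficient vector, and consider

$$f(x)=(\phi_{8h}*R)(x)^T\,P(v(x))\,\omega_z(x).$$

Its spectrum lies in $B(0,1/h)$. The function $R$ is Lipschitz and vanishes on $\tilde\psi(\tilde\Omega)$, so Step 1 and (1) give $\|\phi_{8h}*R(x)\|\le C(h+\|x-z\|)$. Hence $\|f\|_{L^1}\le Ch^{d+1}\|P\|$. By (1) and (6), we also have $|\int f\,d\tilde\mu|\le Ch^{k+m}\|P\|$. Then (9) yields

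$$\int f\,d\mu\le Ch^{k+m}\|P\|.$$

On the other hand, (1), (6) and the expansion of $E$ give

$$\int f\,d\mu\ge\int\|P(v)\|^2\omega_z\,d\mu-Ch^{k+m}\|P\|.$$

The set $\Omega\cap B(t_0,h)$ contains a ball of radius $ch$. On that ball $\omega_z\circ\psi\ge1$ and $v(\psi(t))=(t-t_0)/h+O(h)$. By equivalence of norms on polynomials of bounded degree, the last integral is at least $ch^k\|P\|^2$. Therefore $\|P\|\le Ch^m$. Since $t_0$ was arbitrary,

$$\|E\|\le Ch^m,\qquad\|DE\|\le Ch^{m-1}\qquad\text{on }\Omega.\tag{10}$$

*Step 3: rigidity.* With $\Gamma=D\tilde\psi\circ F$, we have $D\psi=\Gamma\,DF+DE$. So the singular values of $DF$ are bounded below. By the inverse function theorem, $F(B(t,r))\supset B(F(t),cr)$ whenever $r\le c$ and $B(t,r)\subset\Omega$.

Let $\Omega_0$ be the open convex set of points of $\Omega$ at distance more than $C'h$ from $\partial\Omega$. For $t\in\Omega_0$,

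$$B(F(t),cC'h)\subset\tilde\Omega+B(0,Ch).$$

If $C'$ is large, a separating hyperplane argument shows that $F(t)\in\tilde\Omega$. Thus $\Gamma^T\Gamma=I_k$ on $\Omega_0$.

On $\Omega_0$, put $G=F+\Gamma^TE$. By (10), $DG=\Gamma^TD\psi+O(h^m)$. For a unit vector $u$,

$$\|\Gamma^TD\psi\,u\|^2=1-\|(I_d-\Gamma\Gamma^T)DE\,u\|^2=1-O(h^{2m-2}).$$

Since $2m-2\ge m$, Theorem 1 applies to $G$ with $\varepsilon=Ch^m$. Together with (10), it gives $F(t)-Ut-t_*=O(h^m)$ on $\Omega_0$.

*Step 4: the boundary.* Every $t_0\in\Omega$ is within $Ch$ of a ball of radius $h$ contained in $\Omega_0$. The Taylor polynomial of degree $m-1$ of $F(t)-Ut-t_*$ at $t_0$ is $O(h^m)$ on that ball. By rescaling and equivalence of norms, it is also $O(h^m)$ at $t_0$. Lemma 1(b) and (10) now allow us to replace $F$ by $\tau\circ\psi$. ∎

**Proof of Theorem 3.**

*Step 1: the weights.* Let $X_0,X_1$ be the latent position matrices of $S_0,S_1$, and put $\Sigma_l=X_l^TX_l/n_1$. With probability tending to one, $I_d/(2K)\preceq\Sigma_l\preceq I_d$ for $l=0,1$. Then $\sigma_d(\rho X_1X_0^T)\ge c\Delta$.

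The inequalities of Section 2.2 give $W_0\in\mathcal O(d)$ such that

$$n_1^{-1}\sum_{j\in S_1}\|v_j-W_0\Sigma_1^{-1/2}x_j\|^2=o_P(1).$$

The projection in Algorithm 2 can only reduce these errors, because $\|\Sigma_1^{-1/2}x_j\|\le\sqrt{2K}$. Hence

$$M_0:=n_1^{-1}\sum_{j\in S_1}v_jx_j^T=W_0\Sigma_1^{1/2}+o_P(1).$$

Given the latent positions, the edges within $S_1$ are independent of the $v_j$. So $\hat G$ has conditional mean $M_0M_0^T+O(1/n)$, and its entries have conditional variance $O(1/(n\Delta))$. Since $M=\hat G^{-1/2}M_0$, it follows that $MM^T=I_d+O_P((n\Delta)^{-1/2})$.

By (3), $(n\Delta)^{-1/2}=o(h^m)$. Thus, with probability tending to one,

$$\max_j\|w_j\|\le C/\Delta,\qquad\|M-W\|\le h^m\quad\text{for some }W\in\mathcal O(d).\tag{11}$$

Condition on the positions and the edges within $S_0\cup S_1$, and assume (11).

*Step 2: the smoothed latent law.* The functions $Y_i=h^dL_i$, $i\in S_2$, are now independent and identically distributed. For fixed $r\ge2$, Lemma 2 and (6) give

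$$\mathbb E|Y_i(z)|^r\le Cn^{\varepsilon r}h^k(1+\|z\|)^{-d-1},$$

and likewise with $2$ in place of $r$. Since $nh^k\ge1$, Rosenthal's inequality gives

$$\mathbb E\|\bar Y-\mathbb E\bar Y\|_{L^r}^r\le Cn^{\varepsilon r}(h^k/n)^{r/2}.$$

The function $\bar Y-\mathbb E\bar Y$ equals its convolution with $\phi_{h/2}$. By Hölder's inequality, its supremum is at most $Ch^{-d/r}$ times its $L^r$ norm. Therefore

$$\frac{\|\bar L-\mathbb E\bar L\|_\infty}{h^{k-d+m-1}}=O_P\big(n^\varepsilon h^{-d/r}(nh^{2m+k-2})^{-1/2}\big).$$

Because $\lambda(2m+k-2)<1$, this is $o_P(1)$ for large $r$ and small $\varepsilon$. These choices, and the one in Lemma 3, determine $H$.

Let $\mu_W$ be the law of $Wx_i$. By Lemma 2, (6) and (11),

$$\|\mathbb E\bar L-\phi_h*\mu_W\|_\infty\le Ch^{k-d}\Big(\frac1{nh^2}+\frac{\|M-W\|}{h}\Big)\le Ch^{k-d+m-1}.$$

Here we used $nh^{m+1}\ge nh^{2m+k-2}\ge1$.

*Step 3: conclusion.* The triple $(\Omega,W\psi,g)$ belongs to $\mathcal C$. So, with probability tending to one, the fitted law satisfies $\|\phi_h*(\hat\mu-\mu_W)\|_\infty\le Ch^{k-d+m-1}$. Lemma 4, (11) and the Lipschitz bound on $\tau$ then give

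$$\sup_{t\in\Omega}\|\tau(M\psi(t))-Ut-t_*\|\le Ch^m.$$

No labeled node has been used so far. Lemma 3 therefore applies conditionally, with $b_n=Ch^m=O((\Delta\log n)^{-m/2})+o(s^{-1/2})$. ∎

### 6.3 Lower bounds

**Proof of Theorem 4.** Write $\delta=\delta_n$ and $d'=d-k+1\ge2$. We construct curves in $\mathbb R^{d'}$ and take their products with a cube $[-u_0,u_0]^{k-1}$. The cube coordinates are uniform, are independent of the position on the curve, and do not affect the response.

*Step 1: the base curve.* Define

$$\psi_0(u)=(r\cos\vartheta,\ r\sin\vartheta,\ u^3,\dots,u^{d'}),$$

where $r(0)=1/2$, $\vartheta(0)=0$, and

$$\dot\vartheta=\frac u{r^2},\qquad\dot r=\Big(1-\frac{u^2}{r^2}-\sum_{j=3}^{d'}j^2u^{2j-2}\Big)^{1/2}.$$

Near zero, this curve is analytic and has unit speed. Let $\Xi$ be the skew-symmetric matrix that generates rotations of the first two coordinates. Then

$$\dot\psi_0(u)^T\,\Xi\,\psi_0(u)=r^2\dot\vartheta=u.\tag{12}$$

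The coordinates of $\psi_0$ vanish at zero to orders $0,2,3,\dots,d'$. So they are linearly independent, and $\ddot\psi_0(0)\ne0$.

Fix $u_0>0$ so small that on $[0,u_0]$ we have $\ddot\psi_0\ne0$, the first coordinate of $\dot\psi_0$ exceeds $3/4$, and the product manifold lies in $B(e_1/2,1/20)$. All latent positions below lie in $\mathcal B=B(e_1/2,1/10)$, where inner products are between $0.1$ and $0.4$. Landmarks, if present, are placed in nearly equal numbers at $e_1/2$ and at $e_1/2+e_j/10$ for $2\le j\le d$.

Suppose that a curve $x$ on $[0,u_0]$ satisfies

$$\|x-\psi_0\|_{C^m}\le2,\qquad\|x-\psi_0\|_{C^1}=o(1),\tag{13}$$

and that $u$ has a density between $1/(3u_0)$ and $3/u_0$. Reparameterize by arclength, take the product with the cube, and extend the map to $\mathbb R^k$. The result belongs to $\mathcal C$ once $K\ge K_0(k,d,m)$.

*Step 2: the scales.* We choose a large integer $J$ and then a small $\eta>0$, both independent of $n$. Constants may now depend on $J$, but not on $\eta$. The constant $C_1$ of Step 6 depends on neither.

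Put $\ell=(\log n/\Delta)^{1/2}$. In this proof $h$ denotes a wavelength. We choose it together with an integer $N$ and a cutoff $\chi$.

- For (A), take $N=J$, $\chi\equiv1$, and $h\sim\Delta^{-1/2}n^{-\varepsilon/(2p)}$ with $u_0/h$ an integer.
- For (B), take $N=\lceil(C_1+2)\log n\rceil$ and $h=\ell/(3(4J+1)N)$, which is of order $(\Delta\log n)^{-1/2}$. Following [22], let $\chi$ be the indicator of $[2\ell,u_0-2\ell]$ convolved $N+1$ times with the uniform density on $[-\ell/(2N),\ell/(2N)]$. Then $\chi=0$ near the endpoints and $\chi=1$ on $[3\ell,u_0-3\ell]$.

In both cases $h\le\Delta^{-1/2}\le\ell$, and

$$\int|\dot\chi|\le2,\qquad|\chi^{(j)}|\le(2N/\ell)^j\quad(j\le N).$$

The hypothesis on $\delta$ gives $\delta\le\eta h^p$ for large $n$, provided $c$ in (B) is small enough.

*Step 3: an oscillating curve and its arclength.* Choose a smooth map $a_0:\mathbb R\to\mathbb R^{d'}$ of period $1/(2J+1)$, and a set $\mathcal A$ of $2J+2$ real numbers, such that $a_0$ takes each value of the grid $\mathcal A^{d'}$ on some interval. After scaling both down, $\|a_0\|_{C^m}\le1$. The curve

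$$x(u)=\psi_0(u)+h^ma_0(u/h)$$

satisfies (13). Let $t(u)$ be its arclength function, whose additive constant we fix below.

Call $f(u,\theta)$ *regular* if it is $1$-periodic in $\theta$, and is holomorphic in $u$ and bounded on a complex neighborhood of $[0,u_0]$. The neighborhood and the bound must not depend on $\theta$ or $n$. For functions of $(u,\theta)$, the notation $O(h^j)$ will mean $h^j$ times a regular function, and similarly for other factors.

Let $\bar f(u)$ be the mean of $f$ in $\theta$. Let $\mathcal If$ be the periodic antiderivative in $\theta$ of $f-\bar f$ that has mean zero. Then $\|\mathcal If\|_\infty\le\|f\|_\infty$, and

$$\int_0^uf(v,v/h)\,dv=\int_0^u\bar f+h\big[\mathcal If(v,v/h)\big]_0^u-h\int_0^u(\partial_1\mathcal If)(v,v/h)\,dv.\tag{14}$$

The speed of $x$ is $(1+2h^{m-1}\dot\psi_0^Ta_0'+h^{2m-2}\|a_0'\|^2)^{1/2}$. Expanding the square root gives

$$\frac d{du}\big\{t(u)-u-h^m\dot\psi_0(u)^Ta_0(u/h)\big\}=h^mf(u,u/h),$$

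where $f=f_0+O(h)$ and

$$f_0=-\ddot\psi_0^Ta_0+\tfrac12\mathbf 1_{\{m=2\}}\big\{\|a_0'\|^2-(\dot\psi_0^Ta_0')^2\big\}.$$

Apply (14) $J$ times, and absorb the boundary terms at zero into the additive constant of $t$. We obtain $|t-Y|\le Ch^J$, where

$$Y(u)=Y_0(u)+h^m\dot\psi_0(u)^Ta_0(u/h)+h^{m+1}b_0(u,u/h).\tag{15}$$

Here $Y_0=u+O(h^m)$ does not depend on $\theta$, and $b_0=\mathcal If_0+O(h)$.

For $z=(a,b)\in\mathbb C^{d'}\times\mathbb C$, put

$$\Psi(u,z)=\big(\psi_0(u)+h^ma,\ \ Y_0(u)+h^m\dot\psi_0(u)^Ta+h^{m+1}b\big).$$

With $z_0=(a_0,b_0)$, we have $(x,Y)=\Psi(u,z_0)$ at $\theta=u/h$. Through this formula we also regard $x$ and $Y$ as functions of $(u,\theta)$.

*Step 4: the oscillation satisfies no polynomial relation.* Let $\mathbf m(\theta,z)$ be the vector of all monomials of degree at most $2J$ in $(\theta,z)$. Define

$$G(u)=\int_0^1\mathbf m(\theta,z_0(u,\theta))\,\mathbf m(\theta,z_0(u,\theta))^T\,d\theta.$$

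We claim that $G^{-1}$ is regular. Since $b_0=\mathcal If_0+O(h)$ and $[0,u_0]$ is compact, it suffices to prove the following for each real $u\in[0,u_0]$: a polynomial $P$ of degree at most $2J$ that vanishes on

$$\{(\theta,a_0(\theta),\mathcal If_0(u,\theta)):0\le\theta\le1\}$$

is zero.

On an interval where $a_0\equiv v\in\mathcal A^{d'}$, the function $\mathcal If_0(u,\cdot)$ is affine with slope

$$\Lambda(v)=-\ddot\psi_0(u)^Tv-\bar f_0(u).$$

Both $a_0$ and $\mathcal If_0(u,\cdot)$ have period $1/(2J+1)$. So if $\Lambda(v)\ne0$, the polynomial $P(\cdot,v,\cdot)$ vanishes on $2J+1$ distinct parallel lines, and is therefore zero.

Thus $\Lambda(v)P(\theta,v,b)=0$ for all $v\in\mathcal A^{d'}$ and all $\theta,b$. This product has degree at most $2J+1$ in $v$, so it vanishes identically. Since $\ddot\psi_0(u)\ne0$, the factor $\Lambda$ is not the zero polynomial. Hence $P=0$.

*Step 5: the alternative and the matching density.* Put $W=e^{\delta\Xi}$ if $p=m$, and $W=I_{d'}$ if $p=m+1$. Define $z_1=(a_1,b_1)$ by

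$$h^ma_1=(W-I)x,\qquad h^{m+1}b_1=\delta Y-\dot\psi_0^T(W-I)x.$$

We claim that $z_1=O(\eta)$. For $p=m+1$ this is immediate. For $p=m$, we have $(W-I)x=\delta\,\Xi\psi_0+O(\delta h^m)$ and $Y=u+O(h^m)$, so $a_1=O(\eta)$. By (12), the leading terms in $b_1$ cancel, and $h^{m+1}b_1=O(\delta h^m)$. This proves the claim.

Put $\tilde z=z_0+\chi z_1$. At $\theta=u/h$, define

$$(\tilde x,\tilde Y)=\Psi(u,\tilde z)=\big(x+\chi(W-I)x,\ (1+\chi\delta)Y\big).$$

For $j\le m$ we have $\|\tilde x-x\|_{C^j}\le C\delta h^{-j}$. So $\tilde x$ satisfies (13) when $\eta$ is small.

For $\theta\in[0,1)$, define

$$q(u,\theta)=1+\mathbf m(\theta,z_0(u,\theta))^TG(u)^{-1}\int_0^1\{\mathbf m(\theta',\tilde z(u,\theta'))-\mathbf m(\theta',z_0(u,\theta'))\}\,d\theta',$$

and extend it periodically. For small $\eta$ we have $|q-1|\le C\eta\le1/2$. By construction,

$$\int_0^1q\,\mathbf m(\theta,z_0)\,d\theta=\int_0^1\mathbf m(\theta,\tilde z)\,d\theta\qquad\text{for all }u\in[0,u_0].\tag{16}$$

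We now have two laws for the position and the mean response of a node. Under $\mathbb Q_0$, the pair is $(x(u),Y(u))$, and $u$ has density proportional to $q(u,u/h)$. Under $\mathbb Q_1$, the pair is $(\tilde x(u),\tilde Y(u))$, and $u$ is uniform.

*Step 6: one node cannot distinguish these laws.* Fix a node $i$ and its cube coordinates. Fix also the positions in $\mathcal B$ of all other nodes and landmarks. Take any event determined by the edges at $i$ and the response of $i$. Let $F(x,y)$ be its probability when $i$ has curve position $x$ and mean response $y$.

The function $F$ is entire. At a real point with position in $\mathcal B$, the likelihood ratio for a complex shift $(\zeta,\zeta')$ has second absolute moment at most

$$e^{|\zeta'|^2/\sigma_\epsilon^2}\prod_j\Big(1+\frac{\rho^2\|\zeta\|^2}{\pi_j(1-\pi_j)}\Big).$$

There are at most $2n$ factors, and the edge probabilities satisfy $0.1\rho\le\pi_j\le0.4$. By the Cauchy–Schwarz inequality,

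$$|F(x+\zeta,y+\zeta')|\le\exp\{C\Delta(\|\zeta\|^2+|\zeta'|^2)\}.$$

Let $u$ be complex and within $\ell$ of some $u'\in[0,u_0]$, and let every coordinate of $z$ have modulus at most $1/h$. Since $h^{m-1}\le\ell$, the point $\Psi(u,z)$ is within $C\ell$ of $(\psi_0(u'),u')$. For large $n$, this constant does not depend on $J$. Hence

$$|F(\Psi(u,z))|\le n^{C_1},$$

where $C_1$ depends only on the base curve, the dimensions and $\sigma_\epsilon$.

Let $F_J(u,z)$ be the Taylor polynomial of degree $J$ in $z$ of $F\circ\Psi$ at $z=0$. By Cauchy's estimates, its coefficients are at most $n^{C_1}$, and its error for bounded $z$ is at most $Cn^{C_1}h^J$. Since $h\le n^{-\nu/2}$, this error is at most $n^{-2}$ when $J$ is large. Put

$$\Phi(u,\theta)=q\,F_J(u,z_0)-F_J(u,\tilde z).$$

By (16), $\Phi(u,\cdot)$ is orthogonal on $[0,1]$ to all polynomials of degree at most $J$. In particular, $\bar\Phi=0$.

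Apply (14) $N$ times to $\int_0^{u_0}\Phi(u,u/h)\,du$. All boundary terms vanish, for the following reasons.

- In case (A), induction shows that for $1\le j\le J$, the function $\mathcal I^j\Phi(u,\cdot)$ vanishes at the integers and is orthogonal to polynomials of degree at most $J-j$. The same holds for its derivatives in $u$, and $u_0/h$ is an integer.
- In case (B), near the endpoints we have $\tilde z=z_0$ and $q=1$, so $\Phi=0$ there.

We can write $\Phi=\sum_{j=0}^{2J}\chi^j\Phi_j$, where each $\Phi_j$ is holomorphic in $u$ and bounded by $Cn^{C_1}$ within distance $\ell$ of $[0,u_0]$. Cauchy's estimates and the Leibniz rule give

$$\Big|\int_0^{u_0}\Phi(u,u/h)\,du\Big|\le u_0h^N\sup|\partial_u^N\Phi|\le Cn^{C_1}\Big(\frac{(4J+1)Nh}{\ell}\Big)^N.$$

In case (A), this is at most $Cn^{C_1-\varepsilon J/(2p)}$, which is $O(n^{-2})$ for large $J$. In case (B), it is $Cn^{C_1}3^{-N}=O(n^{-2})$.

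Taking $F\equiv1$ shows that $\int_0^{u_0}q(u,u/h)\,du=u_0+O(n^{-2})$. Consequently,

$$\Big|\int F\,d\mathbb Q_0-\int F\,d\mathbb Q_1\Big|\le Cn^{-2},\tag{17}$$

uniformly in the event and in the quantities that were fixed.

*Step 7: the whole graph.* Change the law of the nodes from $\mathbb Q_0$ to $\mathbb Q_1$, one node at a time. Given the positions and mean responses of the other nodes, the observations that involve the changing node are independent of those that do not. The law of the latter is unchanged. By (17), each change costs at most $Cn^{-2}$ in total variation, so the total is at most $C/n$.

It remains to make the mean responses exactly linear in arclength. In the first model, replace $Y$ by $t$. This changes the mean by at most $Ch^J$.

In the second model, let $\tilde t$ be the arclength of $\tilde x$. On the interval $\{\chi=1\}$ we have $\tilde x=Wx$, so we can normalize $\tilde t$ to equal $t$ there. The speeds of $\tilde x$ and $x$ differ by at most $C\delta(1+|\dot\chi|)$, so $|\tilde t-t|\le C\delta$ everywhere. Replace $\tilde Y$ by $(1+\delta)\tilde t$. This changes the mean by at most $Ch^J$ on $\{\chi=1\}$, and by at most $C(h^J+\delta)$ elsewhere.

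These replacements only shift Gaussian means. In case (A), their Kullback–Leibler cost is at most $Csh^{2J}\to0$. In case (B), there is the additional term

$$Cs\ell\delta^2\le C\Delta^{-1/10}\sqrt{\log n}\to0.$$

We have obtained two admissible models, with $\alpha=0$ and slopes $e_1$ and $(1+\delta)e_1$. By Pinsker's inequality, their total variation distance tends to zero.

The two models have the same landmarks, which settles both experiments with unknown manifold. If $p=m+1$, then $\tilde x=x$, so they also have the same manifold. Finally, consider a known manifold without landmarks in case (A). There $\tilde x=Wx$ everywhere, and replacing $\tilde x$ by $x$ leaves all inner products unchanged. So the second model has the same law as a model on the manifold of the first. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorems 2 and 3, since $\hat\beta_{true}-\beta=O_P(s^{-1/2})$ and side information can be ignored.

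Suppose that $\delta_n$ is undetectable and that an attainable rate is $o(\delta_n)$ along a subsequence. Comparing the estimator with $1+\delta_n/2$ would then give a consistent test between the two models, which is impossible. The same argument gives the lower bound $s^{-1/2}$, because changing $\beta$ alone by $s^{-1/2}$ has bounded Kullback–Leibler cost. Theorem 4 now gives the stated bounds. When $s\le\Delta^{p+2/5}$, the minimum in Theorem 4(B) equals its first term. ∎

**Proof of Corollary 2.** Both sufficiency claims follow from Theorems 2 and 3. The normal limit follows from the same theorems, the consistency of $\hat\Sigma$ in Lemma 3, and the normality of $\hat\beta_{true}$ given the latent positions and the graph.

Suppose that $\Delta\log n/s^{1/p}$ is bounded along a subsequence. By Theorem 4(B), $\delta_n=c's^{-1/2}$ is undetectable along it for some $c'>0$. Under either of the two models, $\sqrt s(\|\hat\beta_{true}\|-\|\beta\|)$ is asymptotically centered normal, with variance bounded above and below.

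If $\hat b$ existed, then $\mathbb P(\hat b\le1)$ would tend to $1/2$ under the first model and have limit superior less than $1/2$ under the second. This contradicts undetectability.

Finally, if the ratio tends to zero along a subsequence, Theorem 4(B) gives an undetectable sequence with $\sqrt s\,\delta_n\to\infty$ along it. Then $s^{-1/2}$ is not attainable. ∎
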